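\documentclass[aps,pra,amssymb,amsmath]{revtex4-1}

\begin{document}

\title{A Short Proof of the Constraint-Free Comparative Statics Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a twice continuously differentiable maximization problem with independent equality constraints and a continuously differentiable interior solution. Partovi and Caputo proved that a matrix formed from generalized compensated derivatives of the solution is symmetric and positive semidefinite. We give a simpler proof, which exhibits this matrix as the Hessian of a function at an unconstrained minimum. The function is the payoff lost by adjusting an old decision just enough to keep it feasible. The proof uses no constrained second-order condition and does not differentiate the first-order conditions. It remains valid when the objective and constraints are only continuously differentiable, provided their parameter gradients are differentiable at the point considered. Under the original smoothness assumptions, the reverse comparison yields the universal comparative statics matrix of the same authors.
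\end{abstract}

\maketitle

\section{INTRODUCTION}

\subsection{R\'{e}sum\'{e} of Existing Proofs}

The symmetry and semidefiniteness of the Slutsky matrix have long been the model for what an optimization hypothesis should imply about observed choices. Samuelson (1947) obtained such conclusions by differentiating first-order conditions and appealing to second-order conditions. McKenzie (1957) showed that the consumer's substitution matrix is better understood as a Hessian, namely that of the expenditure function.

Silberberg (1974) carried the second viewpoint to general problems. His primal-dual method holds the decision fixed and minimizes, over the parameters, the excess of the value function over the payoff of that decision. The decision must remain feasible, so this minimization is constrained, and the resulting matrix is semidefinite only subject to constraints. The gain method of Hatta (1980) removes the qualification when each constraint has an additive parameter of its own that can absorb the compensation. Caputo (1999) relates the two methods.

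The general result is Theorem 1 of Partovi and Caputo (2013); see also Partovi and Caputo (2006). Their proof has three parts. A lemma shows that compensated derivatives of the solution are tangent to the feasible set. The second-order necessary condition for a constrained maximum, quoted from the literature, signs the Hessian of the Lagrangian on such vectors. Finally the first-order conditions are differentiated, and the lemma is used again, to eliminate that Hessian and the derivatives of the multipliers. They also deduce the theorem from Silberberg's result, which rests on the same second-order condition applied in parameter space. These are the two general proofs known to us.

\subsection{Comparison with a Feasible Rule}

Imagine an agent who does not reoptimize when the parameters change. She keeps her old decision and corrects it along a few fixed directions, just enough to satisfy the constraints. Her loss relative to the optimum is nonnegative for \textit{all} nearby parameter values and is zero at the initial one. Its Hessian there is therefore symmetric and positive semidefinite. In compensated directions her correction vanishes to first order, and we shall see that the Hessian in those directions is exactly the matrix of Partovi and Caputo.

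The ingredients are classical. Comparing the optimum with a reference decision is the idea of Silberberg (1974) and Hatta (1980), and comparing it with a more restricted problem is the basis of Silberberg's (1971) treatment of the Le Chatelier principle. Restoring feasibility by a small correction goes back to Lyusternik (1934) and is standard in perturbation analysis (Bonnans and Shapiro 2000). Our contribution is to combine them so that the reference decision moves while the parameters stay free, and to identify the resulting Hessian.

The feasible rule is constructed in Lemma 1 of \S IIA, and the proof of Theorem 1 is completed in \S IIB. Nothing after that point is needed for it. In \S IIC we weaken the smoothness assumptions, and in \S IID we treat the universal matrix and local maxima. Two illustrations follow in \S III.

\section{DEVELOPMENT OF THE MAIN RESULTS}

\subsection{Geometry of the Feasible Rule}

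Consider the problem
\begin{equation}
\max_{x\in{\cal D}}\; f(x,a)\quad \text{s.t.}\quad g(x,a)=0, \label{prob}
\end{equation}
where ${\cal D}\subset\mathbb{R}^M$, $a\in\mathbb{R}^N$, and $g=(g^1,\ldots,g^K)$. Subscripts $x$, $a$, $z$ denote Jacobian matrices, a prime denotes the derivative of a function of a single vector argument, and $\dag$ denotes transposition. The derivative of a scalar function is a row vector. Fix a parameter value $\bar a$ and assume the following.
\begin{itemize}
\item[(A1)] For $a$ near $\bar a$, problem (\ref{prob}) has a solution $x(a)$ which is $C^1$ in $a$, and $\bar x=x(\bar a)$ is interior to ${\cal D}$.
\item[(A2)] The functions $f$ and $g$ are $C^2$ near $(\bar x,\bar a)$.
\item[(A3)] The matrix $g_x(\bar x,\bar a)$ has rank $K$.
\end{itemize}
Unless other arguments are indicated, partial derivatives are evaluated at $(\bar x,\bar a)$. We write $X=x'(\bar a)$. The assumptions of Partovi and Caputo imply (A1)--(A3) at every $\bar a$. In particular, if independence of the constraints is read as $\operatorname{rank} g_a=K$, then (A3) follows from $g_a=-g_xX$.

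We rely on three facts from calculus.
\begin{itemize}
\item[(a)] \textit{Implicit function theorem.} If $\Phi(z,a)$ is $C^r$ with $r\geq1$, $\Phi(0,\bar a)=0$, and $\Phi_z(0,\bar a)$ is invertible, then $\Phi(z(a),a)=0$ near $\bar a$ for some $C^r$ function $z$ with $z(\bar a)=0$.
\item[(b)] \textit{Lagrange's rule.} If $f,g$ are $C^1$ and $g_x$ has rank $K$ at an interior local maximizer, then $f_x$ is there a linear combination of the rows of $g_x$. (Otherwise $x\mapsto(f,g)$ has a surjective derivative, and (a) gives nearby feasible points with a larger payoff.)
\item[(c)] \textit{Unconstrained minima.} If a function is differentiable near a local minimum point and its gradient is differentiable at that point, then its Hessian there is symmetric and positive semidefinite. For the symmetry see Dieudonn\'{e} (1960, 8.12.2). Theorem 1 needs only the familiar $C^2$ case.
\end{itemize}

By (A3) there is a constant $M\times K$ matrix $R$ with $g_xR=I$. Its columns are the directions in which decisions will be corrected. Let $L(x,a,\lambda)=f(x,a)+\lambda g(x,a)$, where $\lambda$ is a row vector that is held fixed in partial derivatives of $L$. For $a$ near $\bar a$, fact (b) defines the multipliers $\lambda(a)$ by
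\begin{equation}
L_x(x(a),a,\lambda(a))=0. \label{foc}
\end{equation}
Multiplication by $R$ shows that $\lambda(a)$ equals $-f_xR(g_xR)^{-1}$ evaluated at $(x(a),a)$, so it is $C^1$. Derivatives of $L$ without arguments are taken at $(\bar x,\bar a,\lambda(\bar a))$.

Following Partovi and Caputo, call $t\in\mathbb{R}^N$ an \textit{isovector} if $g_at=0$. A generalized compensated derivative is a parameter derivative along an isovector.

Now apply (a) to $\Phi(z,a)=g(\bar x+Rz,a)$, for which $\Phi_z(0,\bar a)=I$, and put $y(a)=\bar x+Rz(a)$. Differentiation of $\Phi(z(a),a)=0$ gives $z'(\bar a)=-g_a$, so $y'(\bar a)=-Rg_a$. This proves

\textbf{Lemma 1.} \textit{Under (A1)--(A3) there is a $C^2$ function $y(a)$, defined near $\bar a$, such that $y(\bar a)=\bar x$, $g(y(a),a)=0$, and $y'(\bar a)t=0$ for every isovector $t$.}

\subsection{The Main Theorem}

Let $t^1,\ldots,t^A$ be any isovectors, and let $T$ be the matrix having them as columns. The matrix in Eq.~(7) of Partovi and Caputo (2013) is
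\begin{equation}
{\sf\Omega}_{\alpha\beta}=\sum_{i=1}^M x_{i;\beta}\Big[f_{,i;\alpha}+\sum_{k=1}^K\lambda_k\,g^k_{,i;\alpha}\Big],
\qquad\text{that is,}\qquad {\sf\Omega}=T^\dag L_{ax}XT. \label{omega}
\end{equation}
Here ``$,i$'' means $\partial/\partial x_i$, ``$;\alpha$'' means the parameter derivative along $t^\alpha$, and $L_{ax}$ is the $N\times M$ matrix of $x$-derivatives of the components of $L_a$.

Define the gain from reoptimizing,
\begin{equation}
G(a)=f(x(a),a)-f(y(a),a). \label{gain}
\end{equation}
For $a$ near $\bar a$, the point $y(a)$ lies in ${\cal D}$ and is feasible, while $x(a)$ is optimal. Hence $G(a)\geq0=G(\bar a)$, and $\bar a$ is an unconstrained local minimum of $G$.

Any differentiable rule $v(a)$ with $g(v(a),a)=0$ satisfies $g_a+g_xv'=0$ at $(v(a),a)$. The derivative of $f(v(a),a)$ is therefore $L_a+L_xv'$ at that point, whatever the value of $\lambda$. Apply this to $v=x$ and $v=y$, taking $\lambda=\lambda(a)$ in both cases. By Eq.~(\ref{foc}),
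\begin{equation}
G'(a)=L_a(x(a),a,\lambda(a))-L_a(y(a),a,\lambda(a))-L_x(y(a),a,\lambda(a))\,y'(a). \label{key}
\end{equation}
The right side is $C^1$, so $G$ is $C^2$.

Multiply Eq.~(\ref{key}) by $t^\alpha$ and differentiate at $\bar a$ along $t^\beta$. The last term contributes nothing, since its two factors $L_x(y(a),a,\lambda(a))$ and $y'(a)t^\alpha$ both vanish at $\bar a$. In the first two terms, the contributions of the arguments $a$ and $\lambda(a)$ cancel, since $x(\bar a)=y(\bar a)$. What remains is
\[
(t^\alpha)^\dag G''(\bar a)\,t^\beta=(t^\alpha)^\dag L_{ax}\,[X-y'(\bar a)]\,t^\beta={\sf\Omega}_{\alpha\beta},
\]
where the last step uses $y'(\bar a)t^\beta=0$. Thus ${\sf\Omega}$ is the Hessian of $u\mapsto G(\bar a+Tu)$ at its local minimum $u=0$, and fact (c) completes the proof of

\textbf{Theorem 1} (Partovi and Caputo). \textit{Under (A1)--(A3), and for any choice of isovectors, the matrix ${\sf\Omega}$ of Eq.~(\ref{omega}) is symmetric and positive semidefinite.}

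\subsection{Further Developments}

The Hessian $L_{xx}$ played no role in the result of this calculation, and in fact it need not exist. Replace (A2) by
\begin{itemize}
\item[(A2$'$)] The functions $f$ and $g$ are $C^1$ near $(\bar x,\bar a)$, and $f_a$ and $g_a$ are differentiable at $(\bar x,\bar a)$.
\end{itemize}
Then $\lambda$ is continuous, $y$ is $C^1$, and Eq.~(\ref{key}) holds as before. Put $a=\bar a+Tu$, so that
\[
x(a)=\bar x+XTu+o(|u|),\qquad y(a)=\bar x+o(|u|).
\]
By the differentiability of $f_a$ and $g_a$ and the continuity of $\lambda$, the first two terms of Eq.~(\ref{key}) together equal $(L_{ax}XTu)^\dag+o(|u|)$.

In the last term, $L_x(y(a),a,\lambda(a))\to0$ as $u\to0$. Moreover, $y'(a)$ equals $-R(g_xR)^{-1}g_a$ evaluated at $(y(a),a)$. Since $g_a(y(a),a)T$ vanishes at $u=0$ and is differentiable there, $y'(a)T=O(|u|)$. Hence
\[
G'(\bar a+Tu)\,T=({\sf\Omega}u)^\dag+o(|u|).
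\]
Again ${\sf\Omega}$ is a Hessian at a local minimum, and (c) gives

\textbf{Proposition 1.} \textit{Under (A1), (A2$'$) and (A3), the matrix ${\sf\Omega}$ is symmetric and positive semidefinite.}

For instance, $f(x,a)=ax-\frac34|x|^{4/3}$ has the smooth maximizer $x(a)=a^3$ and satisfies (A2$'$), although $f_{xx}$ does not exist at the optimum for $a=0$.

\subsection{The Universal Matrix and Local Maxima}

Partovi and Caputo (2013, Theorem 3; see also 2007) construct a second matrix, which involves no isovectors. With the choices $R=g_x^\dag(g_xg_x^\dag)^{-1}$ and $Q=Rg_x$, it reads
\begin{equation}
{\sf U}=X^\dag(I-Q)\,(L_{xa}-L_{xx}Rg_a),\qquad L_{xa}=L_{ax}^\dag. \label{univ}
\end{equation}
It too is a Hessian at a minimum. To see this we reverse the comparison, and let an agent who faces $\bar a$ imitate the decision made at $a$, as in the theory of incentive compatibility (McAfee and McMillan 1988). Assume (A2) and (A3). In (A1), it now suffices that each $x(a)$ be a \textit{local} maximizer.

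Fact (a), applied to $g(x(a)+Rz,\bar a)$, gives a $C^1$ rule $w(a)=x(a)+Rz(a)$ with $w(\bar a)=\bar x$ and $g(w(a),\bar a)=0$. Differentiating this constraint gives $z'(\bar a)=-g_xX=g_a$, so that
\begin{equation}
w'(\bar a)=(I-Q)X=X+Rg_a. \label{wprime}
\end{equation}
The function $H(a)=f(\bar x,\bar a)-f(w(a),\bar a)$ has a local minimum at $\bar a$. By $g_x(w(a),\bar a)w'(a)=0$ and Eq.~(\ref{foc}),
\[
H'(a)=\big[L_x(x(a),a,\lambda(a))-L_x(w(a),\bar a,\lambda(a))\big]\,w'(a).
\]
The bracket vanishes at $\bar a$, and its Jacobian there is $L_{xa}+L_{xx}[X-w'(\bar a)]=L_{xa}-L_{xx}Rg_a$. Since $w'$ is continuous, $H'$ is differentiable at $\bar a$. As $Q$ is symmetric, $H''(\bar a)={\sf U}$, and (c) applies.

Finally, the projection $I-Q$ has rank $M-K$, and $g_aT=0$ together with Eq.~(\ref{wprime}) gives $T^\dag{\sf U}T={\sf\Omega}^\dag$. We have proved

\textbf{Theorem 2} (Partovi and Caputo). \textit{Assume (A1)--(A3), where each $x(a)$ need only be a local maximizer. Then ${\sf U}$ is symmetric and positive semidefinite, its rank is at most $\min(M-K,N)$, and ${\sf\Omega}=T^\dag{\sf U}T$. In particular, Theorem 1 also holds for local maximizers.}

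\section{APPLICATIONS}

\subsection{Utility Maximization}

Let $f$ be a $C^1$ utility function, $g=m-p\cdot x$ with positive prices, and $a=(p,m)$, and assume (A1). A rule of the kind constructed in \S IIA is to keep the old bundle and balance the budget with the last good:
\[
y(p,m)=\bar x+\frac{m-p\cdot\bar x}{p_M}\,e_M ,
\]
where $e_\alpha$ is the $\alpha$th unit vector. The isovectors $t^\alpha=(e_\alpha,\bar x_\alpha)$ give
\[
{\sf\Omega}_{\alpha\beta}=-\lambda\Big(\frac{\partial x_\alpha}{\partial p_\beta}+\bar x_\beta\frac{\partial x_\alpha}{\partial m}\Big).
\]
When $\lambda>0$, Proposition 1 thus recovers the classical symmetry and negative semidefiniteness of the Slutsky matrix.

\subsection{A Problem Without a Compensating Parameter}

Let $f=x_2$ and $g=-x_2-\frac12(x_1-a)^2$, with $\bar a=0$. Then $x(a)=(a,0)$, $\lambda=1$, and $t=1$ is an isovector. The old decision $(0,0)$ is infeasible for every $a\neq0$, so there is no other parameter value at which it can serve as a fixed reference. The feasible rule $y(a)=(0,-a^2/2)$ is nevertheless available. It gives $G(a)=a^2/2$, and $G''(0)=1=L_{ax}X={\sf\Omega}$.

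\section{Concluding Remarks}

The proof of Theorem 1 consists of constructing one feasible rule and differentiating one payoff difference twice. The usual proof of the constrained second-order condition already takes those two steps, and the earlier proofs of Theorem 1 begin where it ends. Here the two steps deliver ${\sf\Omega}$ itself, with its symmetry and its sign. The tangency lemma, the differentiated first-order conditions and the Hessian of the Lagrangian in the decision variables are all dispensed with. Like Partovi and Caputo, we have assumed that a differentiable interior solution is given, and we make no claim about when one exists.

\bigskip

\textbf{Bonnans, J. Fr\'{e}d\'{e}ric and Shapiro, Alexander.} \textit{Perturbation Analysis of Optimization Problems.} New York: Springer, 2000.

\textbf{Caputo, Michael R.} ``The Relationship between Two Dual Methods of Comparative Statics.'' \textit{Journal of Economic Theory}, 1999, 84, pp. 243-50.

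\textbf{Dieudonn\'{e}, Jean.} \textit{Foundations of Modern Analysis.} New York: Academic Press, 1960.

\textbf{Hatta, Tatsuo.} ``Structure of the Correspondence Principle at an Extremum Point.'' \textit{Review of Economic Studies}, 1980, 47(5), pp. 987-97.

\textbf{Lyusternik, Lazar A.} ``On Conditional Extrema of Functionals'' (in Russian). \textit{Matematicheskii Sbornik}, 1934, 41, pp. 390-401.

\textbf{McAfee, R. Preston and McMillan, John.} ``Multidimensional Incentive Compatibility and Mechanism Design.'' \textit{Journal of Economic Theory}, 1988, 46(2), pp. 335-54.

\textbf{McKenzie, Lionel W.} ``Demand Theory without a Utility Index.'' \textit{Review of Economic Studies}, 1957, 24(3), pp. 185-89.

\textbf{Partovi, M. Hossein and Caputo, Michael R.} ``A Complete Theory of Comparative Statics for Differentiable Optimization Problems.'' \textit{Metroeconomica}, 2006, 57(1), pp. 31-67.

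\textbf{Partovi, M. Hossein and Caputo, Michael R.} ``Existence of a Universal Comparative Statics Matrix for Differentiable Optimization Problems.'' \textit{Economic Theory}, 2007, 30(2), pp. 385-94.

\textbf{Partovi, M. Hossein and Caputo, Michael R.} ``A Complete Method of Comparative Statics for Optimization Problems (Unabbreviated Version).'' arXiv:1310.7265, 2013.

\textbf{Samuelson, Paul A.} \textit{Foundations of Economic Analysis.} Cambridge: Harvard University Press, 1947.

\textbf{Silberberg, Eugene.} ``The Le Chatelier Principle as a Corollary to a Generalized Envelope Theorem.'' \textit{Journal of Economic Theory}, 1971, 3(2), pp. 146-55.

\textbf{Silberberg, Eugene.} ``A Revision of Comparative Statics Methodology in Economics, or, How to Do Comparative Statics on the Back of an Envelope.'' \textit{Journal of Economic Theory}, 1974, 7(2), pp. 159-72.

\end{document}
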